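\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[body={16cm,24cm},top=2cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\On}{\Omega_1^\circ}
\newcommand{\Off}{\Omega_0^\circ}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Provably accurate two-stage image segmentation: near-minimax recovery and global optimality of non-Lipschitz decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
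\maketitle

\textbf{Abstract}
The two-stage method of Guo, Xue and Wu segments an inhomogeneous image by computing a non-Lipschitz decomposition through iterative support shrinking, and then thresholding. The iteration is known to converge to a critical point. However, even a constant image can be critical, and a deleted edge can never return. We prove that the unmodified method, started from the noisy image, finds the true segmentation. Consider an $n\times n$ image whose phases have arbitrary shapes and total boundary length $O(n)$, with an unknown $H^2$ bias field of any fixed size and Gaussian noise of any fixed variance. With high probability, every iterate and the limit mislabel at most $n(\log n)^{O(1)}$ of the $n^2$ pixels. No method can do better than order $n$, even if it knows the bias. After $O(\log\log n)$ iterations, the energy is within $n(\log n)^{O(1)}$ of its global minimum. For weak noise no pixel is mislabelled. If the regions and the bias are also regular, the algorithm identifies the exact edge set in one step and converges linearly to the unique global minimizer of the non-convex model. Finally, up to logarithms, the model remains consistent for the roughest bias fields that any method can tolerate.

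\section{Introduction}
Intensity inhomogeneity and noise obstruct segmentation in different ways. A strong bias field makes the intensity ranges of the phases overlap, so that global thresholding fails. Strong noise makes pixel differences unreliable, so that pixelwise edge detection fails.

Guo, Xue and Wu \cite{GXW} treat both problems by splitting the image into a piecewise constant part and a smooth part. The first is penalized by a non-Lipschitz function of its gradient and the second by its squared Hessian. The model is solved by an iterative support shrinking algorithm, ISSAPL-ID, and the piecewise constant part is then thresholded. They report accurate results within ten outer iterations and prove convergence to a critical point.

This leaves open whether the computed segmentation is correct. Criticality cannot decide the question, because a constant image is a local minimizer whatever the data. There are also reasons to fear failure. The first weights are computed from the raw noisy differences. Each loss of gradient support is permanent. Moreover, a fine staircase in one component can almost cancel a smooth ramp in the other, which leaves the fit intact and ruins the thresholding. In this paper we show that the method succeeds in spite of these obstacles.

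\subsection{Related work}
Smoothing followed by thresholding was proposed in \cite{CCZ} and linked to the piecewise constant Mumford--Shah model in \cite{CCSSZ}. Bias fields are modelled explicitly in \cite{Li,Duan,Chang,GXW}. For non-Lipschitz regularizers, the theory has concentrated on lower bounds for nonzero gradients \cite{Nikolova,ZW,WLZ} and on stationarity of the limits of algorithms \cite{ZJW,GXW,MRV}. These results do not compare the output with a ground truth.

Such comparisons are available without a bias field. They include minimax boundary estimation \cite{KT}, risk bounds for total variation denoising \cite{HR} and for approximate $\ell_0$ minimization \cite{FG}, and support recovery by convex total variation \cite{DDP}. With a bias field, the closest work we know is that of Vinas and Amini \cite{VA}. They prove noiseless identifiability of step and smooth decompositions, and consistency of the first smoothing step of an alternating scheme. Their labels are not spatially regularized, so a fixed noise level leaves a fixed fraction of errors.

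In sparse regression, statistical guarantees for reweighted $\ell_1$ iterations appear in \cite{Zhang,FXZ,FLSZ}, including doubly logarithmic iteration counts in \cite{FLSZ}. These analyses use a Lasso-type start, weights that stay bounded, and restricted eigenvalue conditions. Here the start is the raw image and the weights become infinite. Under strong noise, the true image need not even be feasible for the second subproblem.

We borrow several ideas. Bounding the noise in the norm dual to total variation follows \cite{HR}. Our oscillation estimates are related to the interpolation arguments for second order phase transitions in \cite{FM}. Section 5 uses the familiar strategy of solving on the true support and then certifying optimality; see, e.g., \cite{FXZ}.

\subsection{Our contribution and paper organization}
We study the model and algorithm of \cite{GXW} with the potential $t^p$, $0<p<1$, used in their experiments. The roughness of the bias is measured by a discrete $H^2$ seminorm $L$, normalized to stay bounded for a fixed smooth field.
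\begin{enumerate}[1.]
\item At every fixed noise level, and for $L$ up to a small power of $n$, all iterates mislabel at most $n(\log n)^{8/p}$ pixels. The same bound holds for the global optimality gap after $\lceil p^{-1}\log\log n\rceil$ iterations. For noise level $\sigma\le c/\log n$, the segmentation is exact (Theorem \ref{thm:main}). The error bound and the noise threshold are optimal up to logarithmic factors (Proposition \ref{prop:lower}).
\item For regular images and weak noise, the algorithm solves the non-convex problem globally, and every iterate has exactly the true edges (Theorem \ref{thm:global}). With the same parameters, convex total variation misses the exact edges of a noiseless square.
\item Global minimizers are consistent for $L$ up to $n^{3/2}/(\log n)^{O(1)}$ (Theorem \ref{thm:rough}), and no method is consistent when $L$ is of order $n^{3/2}$.
\end{enumerate}
To our knowledge, these are the first guarantees of this kind for a variational segmentation algorithm with unknown inhomogeneity. The main proof compares each iterate with a rounding of the \emph{previous iterate}, which is always feasible, and uses a separation inequality to exclude staircases.

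Section 2 describes the method and the images. Section 3 analyzes the model, and Section 4 the algorithm. Section 5 proves global optimality, and Section 6 concludes. Standard Fourier and probability estimates are in the Appendix.

\subsection*{Notations}
Images are functions on $J=(\mathbb Z/n\mathbb Z)^2$, so the boundary conditions are periodic, as in \cite{GXW}. The \emph{stencil} of $i$ is $\{i,i+e_1,i+e_2\}$, and $D_iu=(u_{i+e_1}-u_i,u_{i+e_2}-u_i)$. Norms are unnormalized, $\|\cdot\|$ is Euclidean, $\|Du\|_\infty=\max_i\|D_iu\|$, and $\osc u=\max u-\min u$. We put
\[
\Omega_1(u)=\{i:D_iu\ne0\},\qquad \TV_p(u;A)=\sum_{i\in A}\|D_iu\|^p,\qquad \TV=\TV_1,
\]
and omit $A$ when $A=J$. The operator $\cL=D^TD$ has symbol $\mu(\theta)=4\sin^2(\theta_1/2)+4\sin^2(\theta_2/2)$. The discrete Hessian $H$ consists of the four second differences, and $H^TH=\cL^2$. For $x$ with mean zero we have (see the Appendix)
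\begin{equation}\label{eq:std}
\|x\|\le C\,\TV(x),\quad \|x\|\le n\|Dx\|\le n^2\|Hx\|,\quad \|x\|_\infty^2\le C\|x\|\|Hx\|,\quad \|Dx\|_\infty\le C\sqrt{\log n}\,\|Hx\|.
\end{equation}
Positive constants $C,c$ depend only on the fixed numbers $p,M,\kappa$ introduced below, and $n$ is always sufficiently large in terms of these. In hypotheses, $C_0$ is a sufficiently large and $c_0$ a sufficiently small constant of this kind. We write $X\lesssim Y$ for $X\le C(\log n)^CY$.

\section{An overview of the method and the image model}
\subsection{The first stage: decomposition by support shrinking}
Throughout, $\alpha>0$, $\beta\ge1$ and $0<\gamma,\rho\le n^{-4}$. The last two parameters only enforce strong convexity, and they equal $10^{-8}$ in \cite{GXW}. The model is
\[
\min_{u,v}\ F(u,v)=\frac12\|f-u-v\|^2+\alpha\TV_p(u)+\frac\beta2\|Hv\|^2+\frac\gamma2\|v\|^2 .
\]
Let $S=(1+\gamma+\beta\cL^2)^{-1}$, $Q=I-S$ and $\ip xy_Q=\ip x{Qy}$. Every image splits as $w=z+h$, with \emph{smooth part} $z=Sw$ and \emph{rough part} $h=Qw=(\gamma+\beta\cL^2)z$. Moreover,
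\begin{equation}\label{eq:Q}
\|w\|_Q^2=\|h\|^2+\beta\|Hz\|^2+\gamma\|z\|^2=\min_{x}\big\{\|w-x\|^2+\beta\|Hx\|^2+\gamma\|x\|^2\big\}\le\|w\|^2 .
\end{equation}
For fixed $u$ the best $v$ is $S(f-u)$, and
\[
\Phi(u):=\min_vF(u,v)=\tfrac12\|f-u\|_Q^2+\alpha\TV_p(u).
\]
After the same elimination, the algorithm of \cite{GXW} reads as follows.

\medskip\noindent\textbf{ISSAPL-ID.} Start from $u^0=f$. For $k\ge0$ put
\[
\omega_i^k=p\|D_iu^k\|^{p-1}\in(0,\infty],\qquad W_k(u)=\sum_i\omega_i^k\|D_iu\|,
\]
with $\infty\cdot0=0$, and compute
\[
u^{k+1}=\arg\min_u\Big\{G_k(u):=\frac12\|f-u\|_Q^2+\alpha W_k(u)+\frac\rho2\|u-u^k\|^2\Big\},\qquad v^{k+1}=S(f-u^{k+1}).
\]

The infinite weights impose $\Omega_1(u^{k+1})\subseteq\Omega_1(u^k)$. As in \cite{GXW}, the subproblems are assumed to be solved exactly. Concavity of $t^p$ gives $\Phi(u^{k+1})\le\Phi(u^k)$. By \cite[Section 3.2]{GXW} the sequence converges, and the index $k=\infty$ denotes its limit.

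\subsection{The second stage: thresholding}
Given $u$ and the number $K$ of phases, let $m_1\le\dots\le m_K$ minimize $\sum_i\min_j(u_i-m_j)^2$. This one-dimensional $K$-means problem can be solved exactly by dynamic programming. The thresholds $(m_j+m_{j+1})/2$ then assign the labels $1,\dots,K$. We denote by $\Err(u)$ the number of wrongly labelled pixels.

\subsection{The image model and the limits of any method}
Fix $p\in(0,1)$ and an arbitrary $M\ge4$, and put $\Delta=1/M$.

\begin{assumption}\label{ass:image}
The observed image is $f=u^\circ+v^\circ+\xi$, where:
\begin{enumerate}[(i)]
\item $u^\circ$ takes unknown values $g_1<\dots<g_K$ in $[-M,M]$, with $g_{j+1}-g_j\ge\Delta$, each on at least $n^2/M$ pixels;
\item the true edge set $\On=\Omega_1(u^\circ)$ has at most $Mn$ elements;
\item the bias $v^\circ$ has mean zero;
\item the $\xi_i$ are independent $N(0,\sigma^2)$ variables, with $0\le\sigma\le M$.
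\end{enumerate}
\end{assumption}

This assumption holds throughout. The true label of $i$ is $j$ if $u_i^\circ=g_j$. Junctions, thin parts and disconnected phases are allowed. We write
\[
\Off=J\setminus\On,\qquad L=n\|Hv^\circ\|,\qquad R=\alpha n+\beta L^2/n^2 .
\]
If $v_i^\circ=V(i/n)$ for a periodic function $V$, then $L\le C\|V\|_{C^2}$.

\begin{lemma}[Thresholding]\label{lem:kmeans}
There is $c>0$ such that, if $\|u-u^\circ\|\le cn$, every pixel with $|u_i-u_i^\circ|\le\Delta/3$ receives its true label.
\end{lemma}
\begin{proof}
The optimal $K$-means cost is at most $\|u-u^\circ\|^2$. Hence $\sum_i\min_j(u^\circ_i-m_j)^2\le4c^2n^2$. For small $c$, each $g_j$ is therefore within $\Delta/7$ of a centre, which must be $m_j$. So each threshold is within $\Delta/7$ of the corresponding midpoint $(g_j+g_{j+1})/2$.
\end{proof}

The next elementary bounds are our benchmarks.

\begin{proposition}[Limits of any method]\label{prop:lower}
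Let $\pi_\sigma=\mathbb P(N(0,1)>1/(2\sigma))$.
\begin{enumerate}[(a)]
\item If $n\pi_\sigma\to\infty$, every estimator mislabels at least $n\pi_\sigma/2$ pixels of some admissible image with $v^\circ=0$, with probability tending to one. Thus order $n$ errors are unavoidable for fixed $\sigma>0$, and exact segmentation is impossible for $\sigma\ge(\log n)^{-1/2}$.
\item For fixed $\delta\in(0,1)$ and large $n$, two admissible noiseless images with $L\le\delta n^{3/2}$ have the same $f$, while their labels differ on at least $c\delta^4n^2$ pixels.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u^\circ$ equal one on rows $1,\dots,\lfloor n/2\rfloor$ and zero elsewhere. For (a), fill row $0$ with independent fair bits. Given $f$, these bits remain independent. So the number of errors of any estimator stochastically dominates that of the bitwise Bayes rule, which is binomial with parameters $n,\pi_\sigma$.

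For (b), take a square of side $s=\lfloor c\delta^2n\rfloor$ in the zero phase, and let $x$ be its indicator minus $s^2/n^2$. Then $\|Hx\|^2\le Cs$, and the pairs $(u^\circ,0)$ and $(u^\circ+x,-x)$ give the same image.
\end{proof}

Subtracting a constant from $f$ shifts the iterates $u^k$ and the minimizers of $\Phi$ by that constant. It changes no gradient, label, energy or $v^k$. We therefore \emph{replace $\xi$ by $\xi$ minus its mean} from now on. The constant Fourier mode decouples in $G_k$, so all errors
\[
w^k=u^k-u^\circ,\qquad z^k=Sw^k,\qquad h^k=Qw^k
\]
have mean zero.

\section{Analysis of the decomposition model}
\subsection{Noise and energy estimates}
At nonzero frequencies $\gamma\le\mu^2$, so the symbol of $Q$ is at most $\min\{1,2\beta\mu^2\}$ there. In particular,
\begin{equation}\label{eq:bias}
\|Qv^\circ\|^2\le\|v^\circ\|_Q^2\le2\beta L^2/n^2 .
\end{equation}
Let $Y$ be the mean zero solution of $\cL Y=Q\xi$. Put $\lambda=A_0\sigma\log n$, where $A_0$ is a sufficiently large absolute constant. The following lemma, proved in the Appendix, contains all the probability that we need.

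\begin{lemma}\label{lem:prob}
With probability at least $1-1/n$,
\begin{equation}\label{eq:N1}
\max\big\{\|\xi\|_\infty,\ \|Q\xi\|_\infty,\ \beta^{1/4}\|S\xi\|_\infty,\ \|DY\|_\infty,\ \beta^{-1/2}\|Y\|_\infty\big\}\le\lambda .
\end{equation}
If $\|Dv^\circ\|_\infty\le\Delta/2$, then with probability at least $1-Cn^{-p}$,
\begin{equation}\label{eq:N2}
\sum_{i\in\On}(\omega_i^0)^2\le Cn,\qquad\text{and}\qquad \|\omega^0\|\le Cn\sigma^{p-1}\quad\text{if }\sigma>0 .
\end{equation}
\end{lemma}

We work on the event \eqref{eq:N1} in Sections 3--5.

\begin{lemma}[Noise bounds]\label{lem:noise}
For every $w$,
\[
|\ip\xi w_Q|\le\lambda\TV(w)\qquad\text{and}\qquad|\ip\xi w_Q|\le\tfrac18\|w\|_Q^2+C\lambda^{2-p}\TV_p(w).
\]
\end{lemma}
\begin{proof}
The first bound follows from $\ip\xi w_Q=\ip{DY}{Dw}$. For the second, split $w=z+h$ and put
\[
A=\{i:\|D_iz\|>2\},\qquad a_i=\|D_iw\|^p+\|D_ih\|^2,\qquad T_i=(1-2/\|D_iz\|)_+D_iz .
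\]
Then $T_i=0$ off $A$, $a_i\ge1$ on $A$, and $\sum_ia_i\le\TV_p(w)+8\|h\|^2$. If $a_i\ge1$, then $\|D_iw-T_i\|\le2+\|D_ih\|\le3a_i$. If $a_i<1$, then $T_i=0$ and $\|D_iw\|\le a_i$.

Since $T_i$ is a $1$-Lipschitz function of $D_iz$, we have $\|D^TT\|\le C\|Hz\|$. Also, $D^TT$ is supported on at most $3\#A$ pixels. Therefore
\begin{align*}
|\ip\xi w_Q|&\le|\ip{DY}{Dw-T}|+|\ip Y{D^TT}|\\
&\le3\lambda\sum_ia_i+C\lambda\sqrt{\beta\,\#A}\,\|Hz\|\le C\lambda\big(\TV_p(w)+\|w\|_Q^2\big).
\end{align*}
If $\lambda>0$, apply this to $w/(8C\lambda)$. The case $\lambda=0$ is trivial.
\end{proof}

\begin{lemma}[Energy bounds]\label{lem:energy}
Let $\alpha\ge C_0\lambda^{2-p}$. Put $\cN(w)=\|w\|_Q^2+\alpha\TV_p(w)$ and $\Phi_0=\frac12\|v^\circ+\xi\|_Q^2$. Then
\[
\tfrac14\cN(w)-CR\le\Phi(u^\circ+w)-\Phi_0\le2\cN(w)+CR\qquad\text{for all }w.
\]
In particular, every global minimizer $\hat u$ of $\Phi$ has $\cN(\hat u-u^\circ)\le CR$.
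\end{lemma}
\begin{proof}
The middle expression equals $\frac12\|w\|_Q^2-\ip{v^\circ+\xi}w_Q+\alpha\TV_p(u^\circ+w)$. By \eqref{eq:bias}, $|\ip{v^\circ}w_Q|\le\frac18\|w\|_Q^2+4R$. By subadditivity, $|\TV_p(u^\circ+w)-\TV_p(w)|\le\TV_p(u^\circ)\le Cn$. Now use Lemma \ref{lem:noise}. The last claim follows from $\Phi(\hat u)\le\Phi(u^\circ)$.
\end{proof}

\subsection{Separation of the two components}
The norm $\|w\|_Q$ controls the rough part of an error well and its smooth part poorly. We show that the smooth part is nearly constant if the variation of $w$ is concentrated on a small set. We begin with a single row.

\begin{lemma}\label{lem:line}
Let $w=z+h$ be functions on the cycle $\mathbb Z/n\mathbb Z$, and let $z''$ be the second difference of $z$. Let $\#B\le b$, where $b\ge1$, and put $V=\sum_{j\notin B}|w_{j+1}-w_j|$. Then
\[
\osc z\le C\Big(V+b^{3/2}\|z''\|+\big(b^6\|h\|^6\|z''\|^2\big)^{1/8}\Big).
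\]
\end{lemma}
\begin{proof}
Let $\zeta=\max_j|z_{j+1}-z_j|$. We may assume $z_1-z_0=\zeta>0$. By the Cauchy--Schwarz inequality, $z_{j+1}-z_j\ge\zeta/2$ for $0\le j<n$ with $j\le\zeta^2/(4\|z''\|^2)$. This range cannot cover the cycle. Summing over it gives
\begin{equation}\label{eq:slope}
\zeta^3\le8\|z''\|^2\osc z .
\end{equation}
Take a path from a minimum of $z$ to a maximum. Deleting the links $(j,j+1)$ with $j\in B$ leaves at most $2b$ arcs. Fix $t>0$. On each arc, compare $z$ with $w$ at the first and last points where $|h|\le t$, and use the slope bound $\zeta$ before and after these points. If there is no such point, use the slope bound on the whole arc. At most $\|h\|^2/t^2$ points have $|h|>t$, so
\[
\osc z\le V+b\zeta+4bt+\zeta\|h\|^2/t^2 .
\]
Letting $t^3\downarrow\zeta\|h\|^2/b$ gives $\osc z\le V+b\zeta+5(b^2\zeta\|h\|^2)^{1/3}$. One of these three terms is at least $\frac13\osc z$. Inserting \eqref{eq:slope} proves the claim in each case.
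\end{proof}

\begin{lemma}[Separation inequality]\label{lem:sep}
Let $\nu,\Theta\ge1$ and $\tau,\cE>0$ satisfy $\nu^6\Theta^{10}\le\beta$ and $m:=3\cE/\Theta<n$. Suppose that an image $w$ and a set $B\subseteq J$ satisfy
\[
\|w\|_Q^2\le\cE,\qquad\#B\le\nu\cE,\qquad\TV(w;J\setminus B)\le\tau\cE .
\]
Put $z=Sw$ and $\delta=C\big(\tau\Theta+(\nu^6\Theta^{10}/\beta)^{1/8}\big)$. There is $a\in\mathbb R$ such that $|z_i-a|\le\delta$ outside at most $m^2$ pixels, and
\[
\|z-a\|_\infty\le\delta+Cm\sqrt{\cE\log n/\beta}.
\]
\end{lemma}
\begin{proof}
Call a row or column \emph{good} if it satisfies three conditions: $\|h\|^2+\beta\|z''\|^2\le\Theta$ along it, it contains at most $\nu\Theta$ points of $B$, and it contributes at most $\tau\Theta$ to $\TV(w;J\setminus B)$. By \eqref{eq:Q}, at most $m$ rows and $m$ columns are bad. On a good line, Lemma \ref{lem:line} bounds the oscillation of $z$ by
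\[
C\big(\tau\Theta+(\nu^3\Theta^4/\beta)^{1/2}+(\nu^6\Theta^{10}/\beta)^{1/8}\big)\le\delta/2 .
\]
Let $a$ be the value of $z$ where a good row meets a good column. Every good line meets one of these two, so $|z-a|\le\delta$ on all good lines. At most $m^2$ pixels remain. Each is within $m$ steps of a good row, and $\|Dz\|_\infty\le C\sqrt{\cE\log n/\beta}$ by \eqref{eq:std}.
\end{proof}

\begin{theorem}[Recovery by the model]\label{thm:rough}
Let $\alpha\ge\max\{1,C_0\lambda^{2-p}\}$. With probability at least $1-1/n$, for every global minimizer $(\hat u,\hat v)$ of $F$ there is $a\in\mathbb R$ such that
\[
\#\{i:|\hat u_i-u_i^\circ-a|>\Delta/10\}\le C\big(R+R^2\beta^{-(1-p)/(5-2p)}\big).
\]
For $\alpha=\log^2n$ and $\beta=(\log n)^{25/(1-p)}$, this is $O(n^2/\log n)$ whenever $L\le n^{3/2}\beta^{-1/2}$.
\end{theorem}
\begin{proof}
Let $w=\hat u-u^\circ$. By Lemma \ref{lem:energy}, $\|w\|_Q^2+\TV_p(w)\le\cE:=CR$, and we may take $\cE\ge n$. Set
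\[
\Theta=c_2\beta^{(1-p)/(10-4p)},\qquad\tau=\epsilon^{1-p}=c_1/\Theta,\qquad\nu=\epsilon^{-p},\qquad B=\{i:\|D_iw\|>\epsilon\}.
\]
Then $\#B\le\nu\cE$ and $\TV(w;J\setminus B)\le\tau\cE$. Also $\nu^6\Theta^{10}/\beta=(c_1^{-6p}c_2^{10-4p})^{1/(1-p)}$. Choose $c_1$, and then $c_2$, so small that this is at most one and $\delta\le\Delta/20$.

If $m=3\cE/\Theta\ge n$, the claim is trivial. Otherwise $\Theta,\nu\ge1$, and Lemma \ref{lem:sep} bounds the count by $m^2+400\|Qw\|^2/\Delta^2$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:lower}(b), this range of $L$ is optimal up to logarithms. In this range the exceptional values are not controlled well enough for Lemma \ref{lem:kmeans}. Instead, take as centres the midpoints of $K$ closed intervals of length $\Delta/5$ that together cover the most pixel values. They leave $o(n^2)$ pixels uncovered, so the centres lie within $\Delta/5$ of the numbers $g_j+a$. All non-exceptional pixels are then labelled correctly.
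\end{remark}

\section{Recovery analysis of ISSAPL-ID}
In this section we fix $0<\kappa<(1-p)/(3-2p)$ and assume
\begin{equation}\label{eq:par}
\beta=n^{3-\kappa},\qquad L\le n^{\kappa/4},\qquad\max\Big\{\frac1{\log n},\,C_0\lambda(1+\lambda)^{1-p}\Big\}\le\alpha\le\log^2n .
\end{equation}
The choice $\alpha=\log^2n$ is admissible for every $\sigma\le M$. It requires no knowledge of the noise level, the gray levels or the shapes. By \eqref{eq:std} and \eqref{eq:bias},
\begin{equation}\label{eq:vsmall}
\|v^\circ\|_\infty\le CL,\qquad\|Dv^\circ\|_\infty\le n^{-3/4},\qquad\|Qv^\circ\|_\infty\le C\beta^{1/4}L/n\le Cn^{-1/4}.
\end{equation}
We work on the events \eqref{eq:N1} and \eqref{eq:N2}.

\subsection{Estimates for one step}
The restriction on $\kappa$ allows us to fix $\vartheta$ and $\eta$ with
\[
\kappa/2<\vartheta<\eta(1-p)<1/6,\qquad6\eta+10\vartheta<3-\kappa .
\]
Indeed, at $\vartheta=\eta(1-p)=\kappa/2$ the last inequality is exactly that restriction. Put
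\[
\epsilon=n^{-\eta},\qquad\cE_*=n(\log n)^{8/p},\qquad\cE=\cE_*\log^3n .
\]

\begin{lemma}\label{lem:crit}
Suppose that $w$ has mean zero, $\|w\|_Q^2\le\cE$, $\#B\le\cE/\epsilon$ and $\TV(w;J\setminus B)\le\epsilon^{1-p}\cE$. Then $\|Sw\|_\infty\le n^{-c}$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:sep} with $\Theta=n^\vartheta$, $\nu=1/\epsilon$ and $\tau=\epsilon^{1-p}$. Both terms of $\delta$ are negative powers of $n$, and $m\sqrt{\cE\log n/\beta}\lesssim n^{\kappa/2-\vartheta}$. As $Sw$ has mean zero, $\|Sw\|_\infty\le2\|Sw-a\|_\infty$.
\end{proof}

We follow the iteration through the quantities
\[
\cE_k=\|w^k\|_Q^2+\alpha W_{k-1}(u^k),\qquad\bar\cE_k=\max\{n,\cE_1,\dots,\cE_k\}\qquad(k\ge1).
\]
Let $\Gamma=3(M+\lambda+1)$ and $\omega_*=p\Gamma^{p-1}$. If $C_0$ is large, then $\alpha\omega_*\ge160\lambda$. Also $\alpha\omega_*\ge(\log n)^{-2}$. Denote by $(H_k)$ the property
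\[
\|Du^k\|_\infty\le\Gamma\qquad\text{and}\qquad\|w^k\|_\infty\le n .
\]
It implies $\omega_i^k\ge\omega_*$ for all $i$. By \eqref{eq:N1} and \eqref{eq:vsmall}, $(H_0)$ holds.

\begin{lemma}\label{lem:step}
Assume $(H_k)$.
\begin{enumerate}[(a)]
\item If $\|\tilde u\|_\infty\le M$, then $\cE_{k+1}\le3\|\tilde u-u^\circ\|^2+6\alpha W_k(\tilde u)+n$.
\item The iterate $u^{k+1}$ minimizes $\frac{1+\rho}2\|u-y\|^2+\alpha W_k(u)$ for an image $y$ with
\[
\|y-u^\circ\|_\infty\le\lambda+\|z^{k+1}\|_\infty+Cn^{-1/4}.
\]
If $\|z^{k+1}\|_\infty\le1/2$, then $(H_{k+1})$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\tilde w=\tilde u-u^\circ$. We have $\frac\rho2\|\tilde u-u^k\|^2\le1$, so $G_k(u^{k+1})\le G_k(\tilde u)$ gives
\[
\tfrac12\|w^{k+1}\|_Q^2+\alpha W_k(u^{k+1})\le\tfrac12\|\tilde w\|_Q^2+\alpha W_k(\tilde u)+\ip{v^\circ+\xi}{u^{k+1}-\tilde u}_Q+1 .
\]
By Lemma \ref{lem:noise}, the noise term is at most $\frac\alpha2(W_k(u^{k+1})+W_k(\tilde u))$. The bias term is at most $\frac14\|w^{k+1}\|_Q^2+\frac14\|\tilde w\|_Q^2+2\|v^\circ\|_Q^2$. Since $\|v^\circ\|_Q^2\le2n^{1-\kappa/2}$, rearranging proves (a).

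(b) Fix $v=v^{k+1}$ in the subproblem for the pair $(u,v)$. This gives the stated problem with $y=(f-v^{k+1}+\rho u^k)/(1+\rho)$, that is,
\[
(1+\rho)(y-u^\circ)=Q(v^\circ+\xi)+z^{k+1}+\rho w^k .
\]
The bound follows from \eqref{eq:N1} and \eqref{eq:vsmall}. Truncation does not increase $W_k$, so $\|u^{k+1}\|_\infty\le\|y\|_\infty$. If $\|z^{k+1}\|_\infty\le1/2$, this is at most $M+\lambda+1$.
\end{proof}

The next lemma shows that the influence of the noisy start decays doubly exponentially, on all sets simultaneously.

\begin{lemma}\label{lem:holder}
For every $k\ge1$ and $A\subseteq J$,
\[
p\alpha\TV_p(u^k;A)\le\bar\cE_k\big(\alpha\Gamma\,\#A/\bar\cE_k\big)^{(1-p)^k}.
\]
\end{lemma}
\begin{proof}
If $D_iu^j=0$, then $D_iu^{j+1}=0$. Otherwise
\[
p\|D_iu^{j+1}\|^p=\big(\omega_i^j\|D_iu^{j+1}\|\big)^p\big(p\|D_iu^j\|^p\big)^{1-p}.
\]
Put $t_j=p\alpha\TV_p(u^j;A)/\bar\cE_k$. For $j<k$, H\"older's inequality gives
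\[
t_{j+1}\le\big(\alpha W_j(u^{j+1})/\bar\cE_k\big)^pt_j^{1-p}\le t_j^{1-p}.
\]
Finally, $t_0\le\alpha\Gamma\,\#A/\bar\cE_k$ by $(H_0)$.
\end{proof}

\subsection{The first iterate}
Under strong noise, the weights $\omega^0$ barely distinguish edges from flat regions, and Lemma \ref{lem:crit} does not apply directly. We use a variation that removes the smooth error and nearly preserves the jumps. Because the gradient norm is isotropic, we replace ordinary truncation by a power function.

\begin{lemma}\label{lem:psi}
Let $s>0$ and $\psi(t)=\operatorname{sign}(t)\min\{|t|,s^{3/4}|t|^{1/4}\}$. For every image $h$ and every $i$,
\[
\ip{D_ih}{D_i\psi(h)}\ge\tfrac1{40}\|D_ih\|\,\|D_i\psi(h)\| .
\]
\end{lemma}
\begin{proof}
The function $\chi(r)=\psi(r)/r$ is nonincreasing for $r>0$, and $\frac14\chi(|t|)\le\psi'(t)\le\chi(|t|)$ almost everywhere. For $d=|b-a|>0$ and $r=|a|+d$, we claim that
\[
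\tfrac14d\chi(r)\le|\psi(b)-\psi(a)|\le6d\chi(r).
\]
The lower bound holds because $|t|\le r$ between $a$ and $b$. If $d\le r/3$, then $|t|\ge r/3$ there, and $\chi(r/3)\le3\chi(r)$. If $d>r/3$, use $|\psi(b)-\psi(a)|\le2\psi(r)$. This proves the claim.

For fixed $a$, the quantity $d\chi(r)=(d/r)\psi(r)$ increases with $d$. Select the component of $D_ih$ with the larger modulus. The corresponding component of $D_i\psi(h)$ then has at least $1/24$ of the modulus of the other one. Corresponding components have the same sign. So the inner product is at least $\|D_ih\|\|D_i\psi(h)\|/(25\sqrt2)$.
\end{proof}

\begin{lemma}\label{lem:first}
We have $\cE_1\le n\log^4n$ and $\|z^1\|_\infty\le n^{-c}$.
\end{lemma}
\begin{proof}
By \eqref{eq:N2}, $W_0(u^\circ)\le Cn$. Lemma \ref{lem:step}(a) with $\tilde u=u^\circ$ proves the first claim. We drop the superscript $1$ from $u,w,z,h$.

Suppose first that $\lambda\le\epsilon/4$. Since $\eta<1/2$, we have $\|D_if\|\le\epsilon$ on $\Off$. Thus $\TV(w;\Off)\le\epsilon^{1-p}W_0(u)/p$, and Lemma \ref{lem:crit} applies with $B=\On$.

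Now suppose that $\lambda>\epsilon/4$. By \eqref{eq:N2}, all weights are finite and $\|\omega^0\|\lesssim n^{1+\eta(1-p)}$. Take $s=n^{-1/6}$ in Lemma \ref{lem:psi} and put
\[
\varphi=z+\psi(h),\qquad X=\ip w\varphi_Q=\beta\|Hz\|^2+\gamma\|z\|^2+\ip h{\psi(h)} .
\]
Then $\|\psi(h)\|^2\le X$, and $\|\varphi\|_Q^2\le X$ by \eqref{eq:Q}. Let $B$ be the set of $i$ whose stencil contains a pixel with $|h|>s$. We have
\begin{equation}\label{eq:Bz}
\#B\le3X/s^2,\qquad\zeta:=\|Dz\|_\infty\le C\sqrt{X\log n/\beta}.
\end{equation}

Let $d_i$ be the right derivative of $\|D_i(u-t\varphi)\|$ at $t=0$. We claim that
\begin{equation}\label{eq:di}
d_i\le-\tfrac1{80}\|D_i\varphi\|+C\zeta\mathbf 1_B(i)+2\|D_i\varphi\|\mathbf 1_{\On}(i).
\end{equation}
On $\On$ this follows from $d_i\le\|D_i\varphi\|$. On $\Off$ we have $D_iu=D_ih+D_iz$, and there are three cases.
\begin{itemize}
\item If $i\notin B$, then $D_i\varphi=D_iu$ and $d_i=-\|D_i\varphi\|$.
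\item If $i\in B$ and $\|D_ih\|\le160\zeta$, then $\|D_i\varphi\|\le161\zeta$.
\item If $i\in B$ and $\|D_ih\|>160\zeta$, the unit vectors along $D_iu$ and $D_ih$ differ by at most $1/80$. Lemma \ref{lem:psi} then gives $d_i\le-\frac1{80}\|D_i\psi(h)\|+\zeta$.
\end{itemize}
Each case implies \eqref{eq:di}.

The right derivative of $G_0(u-t\varphi)$ at $t=0$ is nonnegative. We insert \eqref{eq:di} and $|\ip\xi\varphi_Q|\le\lambda\TV(\varphi)\le\frac\alpha{160}W_0(\varphi)$, and obtain
\begin{equation}\label{eq:var}
X+\frac\alpha{160}W_0(\varphi)\le\|v^\circ\|_Q\sqrt X+C\alpha\zeta\sum_{i\in B}\omega_i^0+2\alpha\sum_{i\in\On}\omega_i^0\|D_i\varphi\|+\rho\|u-f\|\|\varphi\| .
\end{equation}
The first term on the right is at most $X/4+2n^{1-\kappa/2}$. By \eqref{eq:Bz}, the second is at most
\[
C\alpha\zeta\sqrt{\#B}\,\|\omega^0\|\lesssim n^{\kappa/2+\eta(1-p)-1/3}X,
\]
and hence at most $X/4$. The bound on $\cE_1$ gives $\|h\|\lesssim\sqrt n$, $\zeta\lesssim n^{\kappa/2-1}$ and $\|z\|\lesssim n^{1+\kappa/2}$. Using \eqref{eq:N2} and $|\psi(t)|\le s^{3/4}(1+|t|)$, we bound the third term by
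\[
C\alpha\sqrt n\,\big(\sqrt n\,\zeta+s^{3/4}(\sqrt n+\|h\|)\big)\lesssim n^{7/8}.
\]
The fourth is at most one, because $\|u-f\|$ and $\|\varphi\|$ are at most $n^2$.

Thus \eqref{eq:var} gives $X+\TV(\varphi)\lesssim n^a$, where $a=\max\{7/8,1-\kappa/2\}$. Since $z=\varphi-\psi(h)$ has mean zero, \eqref{eq:std} yields $\|z\|\le C\,\TV(\varphi)+\|\psi(h)\|\lesssim n^a$, and then
\[
\|z\|_\infty^2\le C\|z\|\sqrt{X/\beta}\lesssim n^{(3a-3+\kappa)/2}.
\]
Here $3a-3+\kappa=\max\{\kappa-3/8,-\kappa/2\}<0$, because $\kappa<1/3$.
\end{proof}

\subsection{All iterates}
We can now prove the main result.

\begin{theorem}[Near-minimax recovery by the algorithm]\label{thm:main}
Let $0<\kappa<(1-p)/(3-2p)$, and suppose that Assumption \ref{ass:image} and \eqref{eq:par} hold. With probability at least $1-Cn^{-p}$, the iterates of ISSAPL-ID satisfy the following for all $1\le k\le\infty$.
\begin{enumerate}[(a)]
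\item $\Err(u^k)\le n(\log n)^{8/p}$ and $\|v^k-v^\circ\|_\infty\le n^{-c}$.
\item If $k\ge k_0:=\lceil p^{-1}\log\log n\rceil$, then $F(u^k,v^k)-\min F\le n(\log n)^{8/p}$.
\item If $\alpha\le c_0$, then $\Err(u^k)=0$. Such an $\alpha$ is admissible whenever $\sigma\le c/\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the first $k_0$ iterates.} We prove by induction, for $1\le k\le k_0$, that $(H_k)$ holds and
\begin{equation}\label{eq:ind}
\|z^k\|_\infty\le n^{-c},\qquad\bar\cE_k\le46^{k-1}\,n\,(\log n)^{4\sum_{j=0}^{k-1}(1-p)^j}.
\end{equation}
Here $c$ is the smaller of the exponents in Lemmas \ref{lem:crit} and \ref{lem:first}. Since $\log46<3.9$, the last bound is at most $n(\log n)^{7.9/p}$ for $k\le k_0$. The case $k=1$ follows from Lemmas \ref{lem:first} and \ref{lem:step}(b).

Assume the claim up to some $k<k_0$. Let $\Pi:\mathbb R\to[g_1,g_K]$ be the continuous function that fixes every $g_j$, has slope $3$ on the middle third of each $[g_j,g_{j+1}]$, and has slope $0$ elsewhere. Put $\tilde u=\Pi(u^k)$. Since $\|z^k\|_\infty\le\Delta/6$, we have $\Pi(u^\circ+z^k)=u^\circ$. Therefore
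\[
\|\tilde u-u^\circ\|^2\le9\|h^k\|^2\le9\cE_k .
\]
Let $A$ consist of $\On$ and all $i$ whose stencil contains a pixel with $|h^k|>\Delta/6$. Then $\#A\le C\bar\cE_k$, so $\alpha\Gamma\,\#A/\bar\cE_k\le\log^4n$. Moreover, $D_i\tilde u=0$ off $A$, and $\|D_i\tilde u\|\le3\|D_iu^k\|$ everywhere. Thus $\tilde u$ respects the support constraint, and Lemma \ref{lem:holder} gives
\[
\alpha W_k(\tilde u)\le3p\alpha\TV_p(u^k;A)\le3\bar\cE_k(\log n)^{4(1-p)^k}.
\]
By Lemma \ref{lem:step}(a),
\[
\cE_{k+1}\le(27+18+1)\,\bar\cE_k(\log n)^{4(1-p)^k}.
\]
This is the second part of \eqref{eq:ind} for $k+1$.

For the first part, let $B=\On\cup\{i:\|D_iu^k\|>\epsilon\}$. By $(H_{k-1})$, $\TV(u^k)\le\cE_k/(\alpha\omega_*)$. Hence
\[
\#B\le Mn+\frac{\TV(u^k)}\epsilon\le\frac\cE\epsilon,\qquad\TV(w^{k+1};J\setminus B)\le\frac{\epsilon^{1-p}}pW_k(u^{k+1})\le\epsilon^{1-p}\cE .
\]
Lemma \ref{lem:crit} gives $\|z^{k+1}\|_\infty\le n^{-c}$, and Lemma \ref{lem:step}(b) gives $(H_{k+1})$. The induction is complete.

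\emph{Step 2: the remaining iterates.} Apply Lemma \ref{lem:holder} with $A=J$ and $k=k_0$. Since $\alpha\Gamma n^2/\bar\cE_{k_0}\le n^2$ and $(1-p)^{k_0}\le1/\log n$, we obtain $p\alpha\TV_p(u^{k_0})\le8\bar\cE_{k_0}$. Consequently $\cN(w^{k_0})\le Cn(\log n)^{7.9/p}$. Also $R\le2n\log^2n$. Monotonicity of $\Phi(u^k)$ and both inequalities of Lemma \ref{lem:energy} now give
\[
\cN(w^k)+\Phi(u^k)-\min\Phi\le Cn(\log n)^{7.9/p}\qquad(k_0\le k\le\infty).
\]
This proves (b). Lemma \ref{lem:crit}, with $B=\{i:\|D_iw^k\|>\epsilon\}$, gives $\|z^k\|_\infty\le n^{-c}$ for these $k$ as well.

\emph{Step 3: labels and bias.} For all $k\ge1$ we now have $\|z^k\|_\infty\le n^{-c}$ and $\|h^k\|^2\le Cn(\log n)^{7.9/p}$. So Lemma \ref{lem:kmeans} applies, and a mislabelled pixel must have $|h_i^k|>\Delta/6$. Hence $\Err(u^k)\le36\|h^k\|^2/\Delta^2\le\cE_*$. The identity
\[
v^k-v^\circ=S\xi-Qv^\circ-z^k,
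\]
together with \eqref{eq:N1} and \eqref{eq:vsmall}, completes (a).

\emph{Step 4: exact labels.} Let $\alpha\le c_0$, so that $\lambda\le c_0$. Suppose that $\|D_iu^k\|\ge\Delta/2$ on $\On$, as is true for $k=0$. By Step 3 and Lemma \ref{lem:step}(b), $(H_k)$ holds for all $k$, and the image $y$ there satisfies $\|y-u^\circ\|_\infty\le\Delta/8$. Put
\[
x=\operatorname{sign}(w^{k+1})\,(|w^{k+1}|-\Delta/4)_+ ,
\]
and replace $u^{k+1}$ by $u^{k+1}-x$ in the problem of Lemma \ref{lem:step}(b). The quadratic term decreases by at least $\Delta\|x\|_1/8$. No gradient norm on $\Off$ increases. The terms on $\On$ increase by at most $C\alpha\|x\|_1$. For small $c_0$, minimality forces $x=0$.

Thus $\|w^{k+1}\|_\infty\le\Delta/4$, which also gives $\|D_iu^{k+1}\|\ge\Delta/2$ on $\On$. By induction and passage to the limit, $\|w^k\|_\infty\le\Delta/4$ for $1\le k\le\infty$. Lemma \ref{lem:kmeans} proves (c).
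\end{proof}

\section{Exact edges and global optimality}
Correct labels do not exclude small false jumps in $u^k$. We now exclude them for regular images. Let
\[
\cC=\{x:D_ix=0\text{ for all }i\in\Off\}.
\]
Join two pixels if they belong to the stencil of the same $i\in\Off$, and call the connected components \emph{cells}. Then $\cC$ consists of the images that are constant on each cell. A cell is \emph{large} if it has at least $n^2/M$ pixels.

\begin{assumption}\label{ass:reg}
\begin{enumerate}[(i)]
\item At most $M$ pixels lie outside the large cells.
\item For every image $x$ there is $y\in\cC$ with $\TV(x-y)\le M\,\TV(x;\Off)$.
\item $\|\cL^2v^\circ\|\le Mn^{-3}$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (iii) holds, for suitable $M$, for samples of any fixed periodic $C^4$ function, and it implies $L\le M$. Condition (ii) is a discrete trace inequality, which excludes narrow necks.

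The typical example for (i) and (ii) is a fixed partition into polygons, sampled off their sides, with different values on polygons whose closures meet. Indeed, each pixel of a half-plane lies in a stencil that stays in the half-plane and reaches at least $1/2$ further inside. So all but boundedly many pixels are joined to the interior of their polygon by chains of bounded length. In the interior, the $W^{1,1}$ trace and Poincar\'e inequalities apply to the bilinear interpolant.
\end{remark}

In this section we replace \eqref{eq:par} by Assumption \ref{ass:reg} and
\begin{equation}\label{eq:par2}
\lambda\le\alpha\le c_0,\qquad n\log n\le\beta\le\alpha n^3 .
\end{equation}
In particular $\alpha\ge n^{-2}$. Put $\ell=\beta^{1/4}\le n$. Splitting $x=Sx+Qx$ and using \eqref{eq:std}, we get for all $x$ and $A\subseteq J$
\begin{equation}\label{eq:rip}
\sum_{i\in A}\|D_ix\|^2\le16\|Qx\|^2+C\,\#A\,\log n\,\|HSx\|^2\le C(1+\#A/n)\|x\|_Q^2 .
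\end{equation}
Hence $\|Dx\|\le C\|x\|_Q$ on $\cC$. We also use three kernel estimates from the Appendix:
\begin{equation}\label{eq:kernel}
\|Sx\|_\infty\le C\|x\|_\infty,\qquad\|Sx\|_\infty\le C\|x\|/\ell,\qquad\|Qx\|_1\le C\ell\,\TV(x),
\end{equation}
the last one for $x$ with mean zero.

\begin{lemma}\label{lem:jump}
If $y\in\cC$ takes each of its values on at least $n^2/M$ pixels, then $\|y\|_Q^2\ge cn\ell(\osc y)^2$.
\end{lemma}
\begin{proof}
Assume $\osc y=1$, and write $\delta_jx=x(\cdot+j)-x$. Two consecutive values of $y$ differ by at least $1/M$. Let $A$ be the superlevel set that separates them. The average of $\|\delta_j\mathbf 1_A\|_1$ over $j\in J$ is $2\#A(n^2-\#A)/n^2\ge cn^2$. Every shift is a sum of at most $Cn/\ell$ horizontal or vertical shifts of length at most $\ell$. One such short shift $j$ therefore satisfies
\[
\|\delta_jy\|^2\ge M^{-2}\|\delta_j\mathbf 1_A\|_1\ge c_1n\ell .
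\]
For an integer $T\ge1$, we have $\|\delta_{Tj}y\|^2\le T\ell\,\TV(y)\le CTn\ell$. Telescoping gives $\|\delta_{Tj}y-T\delta_jy\|\le T^2\|\delta_j^2y\|$. The squared modulus of the symbol of $\delta_j^2$ is at most $C\min\{1,\beta\mu^2\}$, so $\|\delta_j^2y\|\le C\|y\|_Q$. Altogether,
\[
\sqrt{c_1n\ell}\le\sqrt{Cn\ell/T}+CT\|y\|_Q .
\]
Take $T$ to be a large constant.
\end{proof}

\begin{lemma}\label{lem:oracle}
Let $y\in\cC$ have mean zero, and suppose that $|\ip yx_Q|\le\TV(x)$ for all $x\in\cC$. Then $\|y\|_\infty\le C$, and $|\ip yx_Q|\le C\,\TV(x)$ for all images $x$. Moreover, $|(Qy)_i|\le C/\ell$ on the large cells.
\end{lemma}
\begin{proof}
Let $y_1$ agree with $y$ on the large cells, and elsewhere take the value of $y$ on one fixed large cell. Put $y_2=y-y_1$, $a=\osc y_1$ and $b=\|y_2\|$. Both $y_1$ and $y_2$ lie in $\cC$, and $y_2$ is supported on at most $M$ pixels. Hence $b\le C\|Dy_2\|\le C\|y_2\|_Q$ and $\|y_1\|_\infty\le a+Cb/n^2$.

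Testing with $x=y_2$ and using \eqref{eq:kernel} gives
\[
cb^2\le\TV(y_2)+\|Qy_1\|_\infty\|y_2\|_1\le Cb(1+a+b/n^2),
\]
so $b\le C(1+a)$. Testing with $x=y$ and using Lemma \ref{lem:jump} gives
\[
cn\ell a^2\le\|y_1\|_Q^2\le2\TV(y)+2b^2\le C(na+1+a^2).
\]
Therefore $a\le C/\ell$, $b\le C$ and $\|y_1\|_\infty\le C/\ell$. The first claim follows, and so does the third by \eqref{eq:kernel}.

For the second we may assume that $x$ has mean zero, since $Qy$ does. Then \eqref{eq:kernel} and \eqref{eq:std} give $|\ip yx_Q|\le\|y_1\|_\infty\|Qx\|_1+b\|x\|\le C\,\TV(x)$.
\end{proof}

\begin{theorem}[Global optimality]\label{thm:global}
Suppose that Assumptions \ref{ass:image} and \ref{ass:reg} and condition \eqref{eq:par2} hold. With probability at least $1-1/n$, the function $F$ has a unique global minimizer $(u^*,v^*)$, and ISSAPL-ID converges to it. For all $1\le k\le\infty$,
\[
\Omega_1(u^k)=\On,\qquad\Err(u^k)=0,\qquad\osc(u^k-u^\circ)\le C\alpha,\qquad\|v^k-v^*\|\le\|u^k-u^*\|\le2^{-k}n .
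\]
\end{theorem}
\begin{proof}
We have $\|Qv^\circ\|\le2\beta\|\cL^2v^\circ\|\le2M\alpha$. By \eqref{eq:std} and Lemma \ref{lem:noise},
\begin{equation}\label{eq:dual}
|\ip{v^\circ+\xi}x_Q|\le C\alpha\TV(x)\qquad\text{for all }x.
\end{equation}
Likewise $\rho|\ip wx|\le C\alpha\TV(x)$ whenever $w$ has mean zero and $\|w\|\le n^2$.

\emph{Step 1: exact edges.} Let $\epsilon_0$ be a small constant, fixed below. Suppose that
\begin{equation}\label{eq:hyp}
\|w^k\|\le n^2,\qquad\|D_iu^k\|\ge\Delta/2\ \text{ on }\On,\qquad\|D_iu^k\|\le\epsilon_0\ \text{ on }\Off .
\end{equation}
This holds for $k=0$ if $c_0$ is small. Let $u=u^\circ+y$ minimize $G_k$ over $\cC$. Then $y$ has mean zero. The weights on $\On$ are bounded, so optimality and \eqref{eq:dual} give
\[
|\ip yx_Q+\rho\ip yx|\le C\alpha\TV(x)\qquad(x\in\cC).
\]
Taking $x=y$ and using $\TV(y)\le C\sqrt n\|y\|_Q$, we find $\|y\|\le C\,\TV(y)\le Cn$. The term $\rho\ip yx$ can thus be absorbed on the right. Lemma \ref{lem:oracle}, applied to $y/(C\alpha)$, yields
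\begin{equation}\label{eq:y}
\|y\|_\infty\le C\alpha\le\Delta/4,\qquad|\ip yx_Q|\le C\alpha\TV(x)\quad\text{for all }x.
\end{equation}
In particular $\|D_iu\|\ge\Delta/2$ on $\On$. So $G_k$, without its penalty terms on $\Off$, has at $u$ the derivative
\[
\Lambda_k(x)=\ip{u-f}x_Q+\rho\ip{u-u^k}x+\alpha\sum_{i\in\On}\omega_i^k\frac{\ip{D_iu}{D_ix}}{\|D_iu\|}.
\]
This functional vanishes on $\cC$, and $|\Lambda_k(x)|\le C\alpha\TV(x)$ by \eqref{eq:dual} and \eqref{eq:y}. Assumption \ref{ass:reg}(ii) improves the bound to
\begin{equation}\label{eq:cert}
|\Lambda_k(x)|\le C_1\alpha\TV(x;\Off),
\end{equation}
where $C_1$ does not depend on $k$, $\epsilon_0$ or $c_0$. Choose $\epsilon_0$ with $p\epsilon_0^{p-1}\ge C_1$. By convexity,
\[
G_k(u+x)-G_k(u)\ge\Lambda_k(x)+\alpha\sum_{i\in\Off}\omega_i^k\|D_ix\|\ge0\qquad\text{for all }x.
\]
Hence $u^{k+1}=u$, and \eqref{eq:hyp} holds for $k+1$. Together with Lemma \ref{lem:kmeans}, this proves the first three assertions, also in the limit.

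\emph{Step 2: linear convergence.} For $k\ge1$, let $d^k=u^{k+1}-u^k\in\cC$. Add the strong convexity inequalities for $G_k$ at $u^{k+1}$ and for $G_{k+1}$ at $u^{k+2}$. This gives
\[
\|d^{k+1}\|_Q^2\le\alpha\sum_{i\in\On}|\omega_i^{k+1}-\omega_i^k|\,\|D_id^{k+1}\|+\rho\|d^k\|\|d^{k+1}\|\le C\alpha\|Dd^k\|\|Dd^{k+1}\| .
\]
We used that $t^{p-1}$ is Lipschitz on $[\Delta/2,\infty)$ and that $\rho n^2\le\alpha$. By \eqref{eq:rip}, $\|Dd^{k+1}\|\le\frac12\|Dd^k\|$ for small $c_0$. Also $\|Dd^1\|\le C\alpha\sqrt n$ and $\|d^k\|\le C\sqrt n\|Dd^k\|$. So the limit $u^*$ satisfies $\|u^k-u^*\|\le2^{-k}n$. With $v^*=S(f-u^*)$, we have $v^k-v^*=S(u^*-u^k)$.

\emph{Step 3: global optimality.} Inequality \eqref{eq:cert} passes to the limit $\Lambda_\infty$, which is the derivative of $\frac12\|f-u\|_Q^2+\alpha\TV_p(u;\On)$ at $u^*$. For $a,q\in\mathbb R^2$ with $\|a\|\ge\Delta/2$,
\[
\|a+q\|^p\ge\|a\|^p+p\|a\|^{p-2}\ip aq-C\|q\|^2 .
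\]
This is Taylor's formula if $\|q\|\le\|a\|/2$, and otherwise the right side is negative for large $C$.

Let $\hat u$ be a global minimizer of the coercive function $\Phi$, and put $x=\hat u-u^*$. Then
\[
0\ge\Phi(\hat u)-\Phi(u^*)\ge\frac12\|x\|_Q^2-C\alpha\sum_{i\in\On}\|D_ix\|^2+\alpha\sum_{i\in\Off}\big(\|D_ix\|^p-C_1\|D_ix\|\big).
\]
A term of the last sum is nonnegative if $\|D_ix\|\le\epsilon_0$, and is at least $-C\|D_ix\|^2$ otherwise. Let $A=\On\cup\{i\in\Off:\|D_ix\|>\epsilon_0\}$.

By \eqref{eq:par2}, Lemma \ref{lem:energy} applies and $R\le C\alpha n$. Therefore $\TV_p(x;\Off)\le\TV_p(\hat u-u^\circ)\le Cn$, and $\#A\le Cn$. Now \eqref{eq:rip} gives $0\ge(\frac12-C\alpha)\|x\|_Q^2$. Since $c_0$ is small and $Q$ is positive definite, $x=0$.
\end{proof}

\begin{remark}[Exact edges fail for $p=1$]
Let $f=u^\circ$ be the indicator of the square $\{0,\dots,\lfloor n/2\rfloor\}^2$, and assume \eqref{eq:par2}. There are two large cells and one isolated pixel, the corner opposite to $o=(0,0)$. Suppose that the minimizer $u^\circ+y$ of the convex energy $\frac12\|f-u\|_Q^2+\alpha\TV(u)$ lay in $\cC$. Lemma \ref{lem:oracle}, whose proof uses only part (i) of Assumption \ref{ass:reg}, would give $\|y\|_\infty\le C\alpha$ and $|(Qy)_o|\le C\alpha/\ell$. Lowering the value at $o$ would then change the energy at the rate $(\sqrt2-2)\alpha+O(\alpha/\ell)<0$, a contradiction. So the convex model creates false edges on this image.
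\end{remark}

\section{Conclusion}
The two-stage method of \cite{GXW} recovers the true segmentation, and an unknown smooth inhomogeneity costs it at most a logarithmic factor in the worst-case error. The irreversible shrinking of the support is harmless, because a rounding of each iterate remains a good competitor for the next. For regular images with weak noise, the iteration also solves its non-convex model globally.

The results concern large periodic grids, Gaussian noise and exact inner solutions. We do not claim that the exponent $8/p$ or the ranges of $\beta$ are optimal. It remains open whether the algorithm, like the global minimizers, tolerates roughness $L$ close to $n^{3/2}$.

\section{Appendix}
\emph{Proof of \eqref{eq:std}.} The first inequality is the standard Sobolev inequality on the two-dimensional grid. The second holds because $\mu\ge16/n^2$ at nonzero frequencies. We have $\mu(\theta)\asymp|\theta|^2$ on $[-\pi,\pi]^2$, and at most $Cn^2r^2$ nonzero grid frequencies satisfy $|\theta|\le r$. Hence, for all $t>0$,
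\begin{equation}\label{eq:sums}
\frac1{n^2}\sum_{\theta\ne0}\frac1\mu\le C\log n,\qquad\frac1{n^2}\sum_{\theta\ne0}\frac1{1+t^4\mu^2}\le\frac C{t^2}.
\end{equation}
Fourier inversion and the Cauchy--Schwarz inequality give the bound on $\|Dx\|_\infty$, and also $\|x\|_\infty^2\le Ct^{-2}(\|x\|^2+t^4\|Hx\|^2)$. Take $t^2=\|x\|/\|Hx\|$. \qed

\medskip\noindent\emph{Proof of \eqref{eq:kernel}.} The second estimate follows from \eqref{eq:sums} with $t=\ell\le n$. For the others, put $P=1+\gamma+\beta\mu^2$. For multi-indices with $1\le|a|\le3$,
\[
|\partial^aP|\le C\ell^4|\theta|^{4-|a|}\le C\ell^{|a|}P,\qquad\text{so}\qquad|\partial^a(1/P)|\le C\ell^{|a|}/P .
\]
By Plancherel's identity, the Fourier coefficients $(s_j)_{j\in\mathbb Z^2}$ of $1/P$ satisfy $\sum_j(1+|j|/\ell)^6s_j^2\le C\ell^{-2}$. The Cauchy--Schwarz inequality then gives $\sum_j(1+|j|/\ell)|s_j|\le C$. Since $Sx=\sum_js_jx(\cdot-j)$, the first estimate follows. Finally, $\sum_js_j=1/(1+\gamma)$, so for $x$ with mean zero
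\[
\|Qx\|_1\le\gamma\|x\|_1+\sum_j|s_j|\,\|x-x(\cdot-j)\|_1\le C(\gamma n+\ell)\TV(x).
\]
This proves the third. \qed

\medskip\noindent\emph{Proof of Lemma \ref{lem:prob}.} At nonzero frequencies, the symbol of $Q$ is at most $\min\{1,\sqrt{2\beta}\,\mu\}$. Together with \eqref{eq:sums}, this shows that each of the $O(n^2)$ scalar entries in \eqref{eq:N1} is a centred Gaussian variable with variance at most $C\sigma^2\log n$. A union bound proves \eqref{eq:N1}.

For $\sigma=0$, \eqref{eq:N2} is immediate. For $\sigma>0$, the vector $D_if$ is Gaussian with covariance $\sigma^2\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so its density is at most $C\sigma^{-2}$. If $i\in\On$, its mean has norm at least $\Delta/2$. Its density on the disc of radius $\Delta/4$ about the origin is then at most $C\sigma^{-2}e^{-c/\sigma^2}\le C$.

Let $r=1+p$, so that $2r(1-p)<2$. It follows that $\mathbb EX_i^r\le C$ for each of the two families
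\[
X_i=(\omega_i^0)^2\quad(i\in\On),\qquad X_i=\sigma^{2-2p}(\omega_i^0)^2\quad(i\in J).
\]
Each stencil meets six others, so each family splits into at most seven classes of independent variables. In each class, the von Bahr--Esseen inequality \cite{vBE}, valid for $1\le r\le2$, gives
\[
\mathbb E\Big|\sum_i(X_i-\mathbb EX_i)\Big|^r\le2\sum_i\mathbb E|X_i-\mathbb EX_i|^r .
\]
By Markov's inequality, a family with at most $N$ members has sum at most $CN$ with probability at least $1-CN^{-p}$. Take $N=Mn$ and $N=n^2$. \qed

\end{document}
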